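# Sparse Learning without Smoothness: Lossless Conversion, Bounded Memory and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic Composite Optimization (SCO) is meant to produce sparse predictors, but the averaging that gives the optimal rate destroys sparsity. Zhang et al. proposed a sparse online-to-batch conversion for smooth losses and left nonsmooth losses open. We show that the answer is governed by $\rho=G^2/\beta^2$, where $G$ is the Lipschitz constant of the loss and $\beta$ is the weight of the $\ell_1$ norm or trace norm. If $k\ge\rho-1$ nonzero entries (or rank $k$) are allowed, sparsity costs nothing. We give a conversion that never increases the objective. We also give a one-pass method that stores only a few $k$-sparse vectors and attains optimal regret and the high probability bound $\mathcal O(G^2\log(1/\delta)/\lambda T)$. Just below $\rho$, a computational barrier appears. For the hinge and absolute losses with a sparse optimum, the rate $1/T$ remains statistically attainable. Yet unless NP = RP, no polynomial-time method improves the exponent of $1/\sqrt T$, even if the optimum has at most $c\rho$ nonzero entries and the output may have $\rho-\rho^c$, for any small constant $c>0$.

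**Index Terms**—Sparse learning, stochastic composite optimization, online-to-batch conversion, streaming algorithms, computational-statistical gaps

## 1 Introduction

Sparse learning from a stream of examples is commonly posed as

$$\min_{\mathbf w\in\mathcal W}\ \phi(\mathbf w)=F(\mathbf w)+\Psi(\mathbf w),\qquad \Psi(\mathbf w)=\beta\|\mathbf w\|_1+\frac\lambda2\|\mathbf w\|^2,\tag{1}$$

where $F(\mathbf w)=\mathrm E_z[f(\mathbf w,z)]$ is an expected convex loss. For matrices, $\|\cdot\|_1$ is the trace norm. One wants the optimal error $\mathcal O(1/\lambda T)$ after $T$ examples, an exactly sparse output, and a memory cost that reflects this sparsity.

Zhang et al. [1] observed that standard methods miss the second aim, because an average of sparse iterates is dense. They appended one composite gradient step of length $1/L$, where $L$ is the smoothness constant, and proved that it preserves the rate. They gave no bound on the number of nonzero entries, and their methods store dense vectors. Their step is also unavailable for the hinge and absolute losses, and they posed the nonsmooth case as future work.

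We settle that case and locate the sparsity level at which the answer changes. Let $G$ bound the stochastic subgradients, let $G_0\le G$ bound their means, and put

$$\rho=G^2/\beta^2,\qquad \rho_0=G_0^2/\beta^2 .$$

Our results are as follows.

- **Conversion.** For $k\ge\rho_0-1$, every point can be made $k$-sparse without data and without increasing $\phi$ (Theorem 1). No smaller $k$ works.
- **Memory.** For $k\ge\rho-1$, the whole learning process can run in $\mathcal O(k)$ memory with the guarantees of dense dual averaging (Theorem 2). This covers adversarial losses and low-rank matrices. For vectors, memory $\mathcal O(\rho_0\log d)$ suffices at any noise level (Theorem 3).
- **A sharp threshold.** Suppose the optimum is promised to be much sparser than $\rho_0$. Slightly below the threshold, error $\epsilon$ is still attainable from $\mathcal O(1/\epsilon)$ examples, but polynomial-time methods need $\epsilon^{-2+o(1)}$ unless NP = RP (Theorems 4 and 5).

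The main algorithmic idea is to compress the accumulated gradient as a frequent-items counter would, and to deduct the compression error from the accumulated $\ell_1$ penalty. This leaves both the minimizer and the minimum of the learner's model unchanged.

## 2 Related Work

### 2.1 Stochastic Composite Optimization

With dense output, weighted averaging attains expected error $2G^2/(\lambda(T+1))$ [2] and the high probability bound $\mathcal O(G^2\log(1/\delta)/\lambda T)$ [3]. We use the same weights, and we follow [3] in bounding the martingale variance by the error itself.

Guarantees on the support or rank of stochastic iterates are known under smoothness and nondegeneracy conditions [4], [5], and under statistical conditions on the design [6]. Random sparsification in the manner of Maurey [7] costs $G\|\mathbf w\|_1/\sqrt k$ for a nonsmooth loss, so it needs a budget that grows with $T$.

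It is known that the optimality conditions bound the support of an *exact* minimizer; see [8] for a nonsmooth loss. The same reasoning shows that the iterates of regularized dual averaging (RDA) [9], [10] have fewer than $\rho$ nonzero entries. A randomly chosen iterate is therefore sparse and accurate in expectation. That argument gives only a $1/\delta$ confidence factor, uses $\rho$ in place of $\rho_0$, and requires a dense sum of gradients.

### 2.2 Sparse Online Learning

Truncated gradient [11] was motivated by memory limits, but its analysis, like that of FOBOS [12], gives no fixed memory budget. Randomized sketches have been used for sparse regression [13] and for recovering the large weights of a classifier with a smooth loss [14].

Subtracting the $(k+1)$st largest counter is the basic step of the Misra–Gries summary [15], [16], and Frequent Directions [17] applies the idea to matrices. We borrow this step. Our contribution is to show that it can be made lossless in (1). Section 4.3 also uses the sign sketch of [18].

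### 2.3 Hardness of Sparse Estimation

For least squares, sparse outputs are known to carry a computational cost [19], [20], [21]. As in [19], we hide a combinatorial problem below the noise level. Encoding Label Cover as a sparse linear system goes back to [22]. The new features here are a gap in the exponent of $T$ for a strongly convex objective, and its location at the sparsity that an efficient method attains.

## 3 Preliminary and Notation

**Definitions.** Let $\sigma_1(\mathbf w)\ge\sigma_2(\mathbf w)\ge\cdots$ be the absolute entries of a vector, or the singular values of a matrix, padded with zeros. Their sum is $\|\mathbf w\|_1$, their Euclidean norm is $\|\mathbf w\|$, and the number of nonzero ones is $\|\mathbf w\|_0$. We call $\mathbf w$ *$k$-sparse* if $\|\mathbf w\|_0\le k$. We also use the norms

$$\|\mathbf w\|_{(m)}=\sum_{i\le m}\sigma_i(\mathbf w),\qquad \|\mathbf w\|_{[m]}=\Big(\sum_{i\le m}\sigma_i(\mathbf w)^2\Big)^{1/2},$$

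which satisfy $\|\mathbf w\|_{(m)}\le\sqrt m\,\|\mathbf w\|_{[m]}\le\sqrt m\,\|\mathbf w\|$. The rearrangement inequality, or von Neumann's inequality for matrices, gives

$$|\langle\mathbf u,\mathbf v\rangle|\le\sum_i\sigma_i(\mathbf u)\sigma_i(\mathbf v).\tag{2}$$

Soft thresholding $S_\tau$ replaces each $\sigma_i$ by $(\sigma_i-\tau)_+$. Hence $S_\tau\circ S_{\tau'}=S_{\tau+\tau'}$, and $\mathbf w-S_\tau(\mathbf w)$ has magnitudes $\min(\sigma_i(\mathbf w),\tau)$.

**Notations and Assumptions.** We take $\beta>0$ and $\lambda\ge0$. The domain $\mathcal W$ is the Euclidean ball of radius $R\in(0,\infty]$ about the origin. For $a>0$ and $b\ge0$, the standard proximal formula is

$$\arg\min_{\mathbf w\in\mathcal W}\Big\{-\langle\mathbf y,\mathbf w\rangle+b\|\mathbf w\|_1+\frac a2\|\mathbf w\|^2\Big\}=\Pi_{\mathcal W}\big(S_b(\mathbf y)/a\big).\tag{3}$$

Each $f(\cdot,z)$ is convex, and we observe subgradients $\mathbf g(\mathbf w,z)$ with

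$$\|\mathbf g(\mathbf w,z)\|\le G,\qquad\|\mathrm E_z\,\mathbf g(\mathbf w,z)\|\le G_0 .$$

For a 1-Lipschitz loss of $\langle\mathbf x,\mathbf w\rangle$, one may take $G=\sup\|\mathbf x\|$ and let $G_0^2$ be the largest eigenvalue of $\mathrm E[\mathbf x\mathbf x^T]$. Thus $\rho_0=1/\beta^2$ for isotropic features in any dimension. We assume $\rho_0>1$, since otherwise Theorem 1 shows that $\mathbf 0$ is optimal.

If the loss itself is $\lambda$-strongly convex on $\mathcal W$, as in [1], we move $\frac\lambda2\|\mathbf w\|^2$ from the loss into $\Psi$. In that case $\lambda R\le G$, so $G$ at most doubles.

Memory counts stored numbers and indices. A gradient vector is read one nonzero coordinate at a time, in order.

**Goal.** For $\lambda>0$, let $\mathbf w_*$ minimize $\phi$. We seek a $k$-sparse point with small error $\phi(\mathbf w)-\phi(\mathbf w_*)$.

## 4 Lossless Sparse Learning above the Threshold

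We first make the output sparse, then the learner's state. Finally, we make the memory independent of the noise. Sections 4.1 and 4.2 apply to both vectors and matrices.

### 4.1 Sparse Learning Based on Shrinking the Average

Define

$$P_k(\mathbf w)=S_{\sigma_{k+1}(\mathbf w)}(\mathbf w).$$

This point is $k$-sparse. Unlike rounding, $P_k$ also shrinks the entries that it keeps. Algorithm 1 applies it to a running average with weights $\alpha_t>0$, where $A_t=\sum_{i\le t}\alpha_i$.

> **Algorithm 1. ShrinkSL**
>
> 1. **Input:** budget $k$ and points $\mathbf w_1,\dots,\mathbf w_T\in\mathcal W$ from any method. Set $\bar{\mathbf w}_0=\mathbf 0$.
> 2. For $t=1,\dots,T$, set $\bar{\mathbf w}_t=P_k\big((A_{t-1}\bar{\mathbf w}_{t-1}+\alpha_t\mathbf w_t)/A_t\big)$.
> 3. **Return:** $\bar{\mathbf w}_T$.

**Theorem 1.** *Let $k\ge\rho_0-1$. Then $\phi(P_k(\mathbf w))\le\phi(\mathbf w)$ for every $\mathbf w\in\mathcal W$. The output of Algorithm 1 is $k$-sparse and satisfies*

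$$\phi(\bar{\mathbf w}_T)\le\frac1{A_T}\sum_{t=1}^T\alpha_t\phi(\mathbf w_t).\tag{4}$$

*Conversely, if $k<\rho_0-1$ and $\lambda>0$, there is an instance on which the error of every $k$-sparse point is at least a positive constant.*

**Proof of Theorem 1.** Let $\mathbf c=\mathbf w-P_k(\mathbf w)$, and let $\mathbf g$ be the mean subgradient at $P_k(\mathbf w)\in\mathcal W$. Then

$$\|\mathbf g\|_{(k+1)}\le\sqrt{k+1}\,G_0\le(k+1)\beta .$$

In particular $\sigma_i(\mathbf g)\le\beta$ for $i>k+1$. The first $k+1$ magnitudes of $\mathbf c$ all equal $\tau=\sigma_{k+1}(\mathbf w)$. By convexity and (2),

$$F(P_k(\mathbf w))-F(\mathbf w)\le|\langle\mathbf g,\mathbf c\rangle|\le\tau\|\mathbf g\|_{(k+1)}+\beta\sum_{i>k+1}\sigma_i(\mathbf c)\le\beta\|\mathbf c\|_1 .$$

Also $\|P_k(\mathbf w)\|_1=\|\mathbf w\|_1-\|\mathbf c\|_1$ and $\|P_k(\mathbf w)\|\le\|\mathbf w\|$. This proves the first claim. Convexity now gives

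$$A_t\phi(\bar{\mathbf w}_t)\le A_{t-1}\phi(\bar{\mathbf w}_{t-1})+\alpha_t\phi(\mathbf w_t),$$

and (4) follows.

For the converse, take $\mathcal W=\mathbb R^{k+1}$ and $F(\mathbf w)=-G_0(k+1)^{-1/2}\sum_iw_i$. The objective is separable, and a zero coordinate costs $(G_0/\sqrt{k+1}-\beta)^2/(2\lambda)>0$. □

Inequality (4) is Jensen's inequality with a sparse point on the left. So every objective-value guarantee for a dense method holds, with the same constants, for a $k$-sparse output.

### 4.2 Sparse Learning Based on a Compressed Dual Average

The method that feeds Algorithm 1 may still store dense vectors. Algorithm 2 avoids this. It keeps a sparse summary $\boldsymbol\theta_t$ of the negative gradient sum, and a scalar $b_t$ that records the unspent part of the $\ell_1$ penalty.

> **Algorithm 2. CounterSL**
>
> 1. **Input:** budget $k$, weights $\alpha_t$, and $\gamma\ge0$ such that $a_t=\gamma+\lambda A_t>0$. Set $\boldsymbol\theta_0=\mathbf 0$ and $b_0=0$.
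> 2. For $t=1,\dots,T$:
>    - Predict $\mathbf w_t=\Pi_{\mathcal W}\big(S_{b_{t-1}+\alpha_t\beta}(\boldsymbol\theta_{t-1})/a_t\big)$ and pass it to Algorithm 1.
>    - Receive a subgradient $\mathbf g_t$ at $\mathbf w_t$.
>    - Set $\mathbf y_t=\boldsymbol\theta_{t-1}-\alpha_t\mathbf g_t$ and $\tau_t=\sigma_{k+1}(\mathbf y_t)$.
>    - Set $\boldsymbol\theta_t=S_{\tau_t}(\mathbf y_t)$ and $b_t=b_{t-1}+\alpha_t\beta-\tau_t$. Stop if $b_t<0$.
> 3. **Return:** the output of Algorithm 1.

The points $\boldsymbol\theta_t$, $\mathbf w_t$ and $\bar{\mathbf w}_t$ are always $k$-sparse. For vectors, only the $k+1$ largest entries of $\mathbf y_t$ are needed. Linear-time selection on a buffer of size $2(k+1)$ therefore performs a round in $\mathcal O(k)$ memory and $\mathcal O(k+\|\mathbf g_t\|_0)$ time. For $d_1\times d_2$ matrices with rank-one gradients, as in matrix completion, a round needs $\mathcal O(k(d_1+d_2))$ memory and two SVDs of matrices of rank $\mathcal O(k)$.

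**Theorem 2.** *Let $k\ge\rho-1$. Then Algorithm 2 never stops early, and the following hold.*

*(a) Let $f_1,\dots,f_T$ be arbitrary convex losses with $\mathbf g_t\in\partial f_t(\mathbf w_t)$ and $\|\mathbf g_t\|\le G$. Take $\alpha_t=1$. For every $\mathbf u\in\mathcal W$, sparse or not,*

$$\sum_{t=1}^T\big[(f_t+\Psi)(\mathbf w_t)-(f_t+\Psi)(\mathbf u)\big]\le\begin{cases}\dfrac{G^2(1+\log T)}{2\lambda}&\text{if }\lambda>0,\ \gamma=0,\\[2mm] GR\sqrt T&\text{if }R<\infty,\ \gamma=G\sqrt T/R.\end{cases}$$

*(b) In problem (1), let $\lambda>0$, $\alpha_t=t$ and $\gamma=0$. The expected error is at most $2G^2/(\lambda(T+1))$. With probability at least $1-\delta$,*

$$\phi(\bar{\mathbf w}_T)-\phi(\mathbf w_*)\le\frac{4G^2\,(1+2\log(1/\delta))}{\lambda(T+1)}.$$

The proof uses three lemmas. The first shows that the penalty can pay for all the compression.

**Lemma 1.** *In every executed round,*

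$$(k+1)b_t\ \ge\ \|\boldsymbol\theta_t\|_1+\sum_{i\le t}\alpha_i\big((k+1)\beta-\|\mathbf g_i\|_{(k+1)}\big).$$

**Proof.** By the choice of $\tau_t$ and the triangle inequality,

$$\|\boldsymbol\theta_t\|_1+(k+1)\tau_t=\|\mathbf y_t\|_{(k+1)}\le\|\boldsymbol\theta_{t-1}\|_1+\alpha_t\|\mathbf g_t\|_{(k+1)} .$$

Sum over rounds and use $b_t=\beta A_t-\sum_{i\le t}\tau_i$. □

The second shows that compression loses nothing.

**Lemma 2.** *Let $a>0$ and $0\le\tau\le b$. Define*

$$\begin{aligned}N(\mathbf w)&=-\langle\mathbf y,\mathbf w\rangle+b\|\mathbf w\|_1+\tfrac a2\|\mathbf w\|^2,\\ M(\mathbf w)&=-\langle S_\tau(\mathbf y),\mathbf w\rangle+(b-\tau)\|\mathbf w\|_1+\tfrac a2\|\mathbf w\|^2 .\end{aligned}$$

*Then $M\le N$ everywhere, and $M$ and $N$ have the same minimizer and minimum on $\mathcal W$.*

**Proof.** By (2),

$$N(\mathbf w)-M(\mathbf w)=\tau\|\mathbf w\|_1-\langle\mathbf y-S_\tau(\mathbf y),\mathbf w\rangle\ge0 .$$

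Since $S_{b-\tau}\circ S_\tau=S_b$, formula (3) gives the common minimizer $\mathbf v=\Pi_{\mathcal W}(S_b(\mathbf y)/a)$. This is a nonnegative multiple of $S_b(\mathbf y)$, so it involves only coordinates, or singular directions, with $\sigma_i(\mathbf y)>b\ge\tau$. On these, $\mathbf y-S_\tau(\mathbf y)$ has magnitude $\tau$ and the same orientation as $\mathbf v$. Hence $N(\mathbf v)=M(\mathbf v)$. □

The third inserts this fact into the dual averaging argument of [9], [10].

**Lemma 3.** *Let $\mathbf g_1,\dots,\mathbf g_n$ be arbitrary, and suppose $b_1,\dots,b_{n-1}\ge0$. Put $\ell_t(\mathbf w)=\langle\mathbf g_t,\mathbf w\rangle+\Psi(\mathbf w)$. For every $\mathbf u\in\mathcal W$,*

$$\sum_{t=1}^n\alpha_t\big(\ell_t(\mathbf w_t)-\ell_t(\mathbf u)\big)\le\frac\gamma2\|\mathbf u\|^2+\sum_{t=1}^n\frac{\alpha_t^2\|\mathbf g_t\|^2}{2a_t}.\tag{5}$$

*If $\mathbf u$ is $k$-sparse, $\|\mathbf g_t\|$ may be replaced by $\|\mathbf g_t\|_{[2k]}$.*

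**Proof.** With $a_0=\gamma$, let

$$M_t(\mathbf w)=-\langle\boldsymbol\theta_t,\mathbf w\rangle+b_t\|\mathbf w\|_1+\tfrac{a_t}2\|\mathbf w\|^2,\qquad N_t=M_{t-1}+\alpha_t\ell_t .$$

For $1\le t<n$, Lemma 2 applies to $N_t$ and $M_t$ because $b_t\ge0$. Let $\mathbf v_t$ be their common minimizer, which is $k$-sparse. Set $\mathbf v_0=\mathbf 0$ and $\mathbf v_n=\mathbf u$.

By (3), $\mathbf w_t$ minimizes the $a_t$-strongly convex function $M_{t-1}+\alpha_t\Psi$ on $\mathcal W$. Therefore

$$\begin{aligned}N_t(\mathbf v_t)&\ge M_{t-1}(\mathbf w_t)+\alpha_t\ell_t(\mathbf w_t)+\alpha_t\langle\mathbf g_t,\mathbf v_t-\mathbf w_t\rangle+\tfrac{a_t}2\|\mathbf v_t-\mathbf w_t\|^2\\&\ge M_{t-1}(\mathbf v_{t-1})+\alpha_t\ell_t(\mathbf w_t)-\frac{\alpha_t^2\|\mathbf g_t\|^2}{2a_t}.\end{aligned}$$

These inequalities telescope, since $M_0(\mathbf v_0)=0$ and $M_t(\mathbf v_t)=N_t(\mathbf v_t)$ for $1\le t<n$. On the other hand, $M_t\le N_t$ gives

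$$N_n(\mathbf u)\le\frac\gamma2\|\mathbf u\|^2+\sum_{t\le n}\alpha_t\ell_t(\mathbf u).$$

Together they prove (5). If $\mathbf u$ is $k$-sparse, every $\mathbf v_t-\mathbf w_t$ is $2k$-sparse. Then (2) bounds the inner product above by $\|\mathbf g_t\|_{[2k]}\|\mathbf v_t-\mathbf w_t\|$ in absolute value. □

**Proof of Theorem 2.** We have $\|\mathbf g_t\|_{(k+1)}\le\sqrt{k+1}\,G\le(k+1)\beta$, so Lemma 1 gives $b_t\ge0$ for all $t$. Part (a) follows from (5) and convexity.

For (b), write $\mathrm E_t$ for expectation given the rounds before $t$, and let

$$e_t=\phi(\mathbf w_t)-\phi(\mathbf w_*),\qquad X_t=t\langle\mathrm E_t\mathbf g_t-\mathbf g_t,\mathbf w_t-\mathbf w_*\rangle .$$

Since $2a_t=\lambda t(t+1)$, inequality (5) and convexity give

$$\sum_tte_t\le\frac{TG^2}\lambda+\sum_tX_t.\tag{6}$$

Taking expectations and applying (4) proves the first bound.

Given the past, $X_t$ has mean zero and lies in an interval of length $2tG\|\mathbf w_t-\mathbf w_*\|$. Strong convexity gives $\|\mathbf w_t-\mathbf w_*\|^2\le2e_t/\lambda$. With $\eta=\lambda/(2TG^2)$, Hoeffding's lemma yields

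$$\mathrm E_t\exp(\eta X_t)\le\exp(\eta^2t^2G^2e_t/\lambda)\le\exp(\eta te_t/2).$$

So $\exp\big(\eta\sum_t(X_t-te_t/2)\big)$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_tX_t\le\frac12\sum_tte_t+\frac{2TG^2\log(1/\delta)}\lambda .$$

Substitute this into (6), divide by $A_T=T(T+1)/2$, and apply (4). □

Theorem 2 also applies to unregularized learning under any prescribed budget $k\ge1$. Choosing $\lambda=0$ and $\beta=G/\sqrt{k+1}$ in part (a) gives

$$\frac1T\sum_{t=1}^T\big(f_t(\mathbf w_t)-f_t(\mathbf u)\big)\le\frac{GR}{\sqrt T}+\frac{G\|\mathbf u\|_1}{\sqrt{k+1}}.$$

Thus the Maurey tradeoff is attained online and deterministically, with a $k$-sparse state. The last term is optimal within a factor of two. Indeed, if $\mathbf u$ has $2k$ equal nonzero entries and $f_t(\mathbf w)=G\|\mathbf w-\mathbf u\|$, every $k$-sparse prediction loses at least $G\|\mathbf u\|_1/(2\sqrt k)$.

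### 4.3 Sparse Learning Based on Sketched Mini-Batches

For dense features, $\rho$ can exceed $\rho_0$ by a factor of $d$. Averaging a mini-batch reduces the gradient norm to $\mathcal O(G_0)$, but the average is too large to store. We sketch it instead. The sketch has a large Euclidean error, which is harmless because Lemmas 1 and 3 involve only the largest entries.

Let $d\ge2$, and let $q$ be the least even integer with $q\ge\log d$. Set

$$B=\lceil G^2/G_0^2\rceil,\qquad K=\lceil2312\rho_0\rceil,\qquad m=16Kq .$$

> **Algorithm 3. SketchSL**
>
> Run Algorithm 2 for $n=\lfloor T/B\rfloor$ rounds with budget $K$, $\alpha_t=t$ and $\gamma=0$. Use budget $\lceil\rho_0\rceil-1$ in Algorithm 1. Obtain each $\mathbf g_t$ as follows.
>
> 1. Draw a fresh $U\in\{\pm1\}^{m\times d}$ with $2q$-wise independent uniform entries.
> 2. Accumulate $U\hat{\mathbf g}_t$, where $\hat{\mathbf g}_t$ is the average of $B$ new subgradients at $\mathbf w_t$.
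> 3. Generate $\mathbf g_t=U^T(U\hat{\mathbf g}_t)/m$ one coordinate at a time.

The matrix $U$ is stored as a random polynomial of degree below $2q$ over a binary field with $\mathcal O(md)$ elements. The running time is polynomial.

**Theorem 3.** *Consider vectors in $\mathbb R^d$ and let $\lambda>0$. In place of $\|\mathbf g\|\le G$, it suffices to assume $\mathrm E\|\mathbf g\|^2\le G^2$. Algorithm 3 uses $\mathcal O(\rho_0\log d)$ memory and returns a $(\lceil\rho_0\rceil-1)$-sparse point. With probability at least $0.9$, its error is at most $640\,G^2/(\lambda T)$.*

**Proof of Theorem 3.** Pairwise independence gives $\mathrm E_U\mathbf g_t=\hat{\mathbf g}_t$. Coordinate $i$ of $\mathbf g_t-\hat{\mathbf g}_t$ is

$$\frac1m\sum_{r\le m}\sum_{j\ne i}U_{ri}U_{rj}[\hat{\mathbf g}_t]_j .$$

Its $q$th moment is the same as under full independence, in which case the products $U_{ri}U_{rj}$ are independent signs. Khintchine's inequality bounds its $L^q$ norm by $\sqrt{q/m}\,\|\hat{\mathbf g}_t\|$. Since $d^{2/q}<8$,

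$$\mathrm E_U\|\mathbf g_t-\hat{\mathbf g}_t\|_{[2K]}^2\le2K\,\mathrm E_U\|\mathbf g_t-\hat{\mathbf g}_t\|_\infty^2\le\frac{2Kq\,d^{2/q}}m\|\hat{\mathbf g}_t\|^2\le\|\hat{\mathbf g}_t\|^2 .$$

Also $\mathrm E_t\|\hat{\mathbf g}_t\|^2\le G_0^2+G^2/B\le2G_0^2$. Hence $Y_t=\|\mathbf g_t\|_{[2K]}$ satisfies $\mathrm E_tY_t^2\le H^2$, where $H^2=8G_0^2$.

Let $\nu$ be the first round with $b_\nu<0$, or $\infty$ if there is none. Set $Y_t=0$ for $t>\nu$. The martingale

$$Z_t=\sum_{i\le t}\frac i{A_i}(Y_i-\mathrm E_iY_i)$$

has variance at most $\sum_i4H^2/(i+1)^2\le3H^2$. By Kolmogorov's inequality, $\max_t|Z_t|\le8H$ with probability at least $0.95$. On this event, summation by parts gives, for all $t$,

$$\sum_{i\le t}iY_i\le HA_t+2A_t\max_i|Z_i|\le17HA_t\le\sqrt{K+1}\,\beta A_t .$$

Since $\|\mathbf g_i\|_{(K+1)}\le\sqrt{K+1}\,Y_i$, Lemma 1 then shows that $\nu>n$.

By Theorem 1 and uniqueness of the minimizer, $\mathbf w_*$ is $K$-sparse. Apply the last part of Lemma 3 to the first $\min(n,\nu)$ rounds. The event $\{t\le\nu\}$ is determined before round $t$, so

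$$\mathrm E\sum_{t\le\min(n,\nu)}t\big(\phi(\mathbf w_t)-\phi(\mathbf w_*)\big)\le nH^2/\lambda .$$

With probability at least $0.95$, the sum is at most $20nH^2/\lambda$. If both events occur, (4) bounds the error by $320G_0^2/(\lambda(n+1))$. This also holds for $n=0$, since $\mathbf 0$ has error at most $G_0^2/(2\lambda)$. Finally, $n+1\ge T/B\ge TG_0^2/(2G^2)$. □

## 5 Sparse Learning below the Threshold

The converse in Theorem 1 uses an optimum with more than $k$ nonzero entries. We now ask whether a smaller budget suffices when the optimum is promised to fit within it.

In this section $\mathcal W=\mathbb R^d$, $\lambda>0$, and $f(\mathbf w,(\mathbf x,y))=\ell(\langle\mathbf x,\mathbf w\rangle,y)$. The function $\ell$ is convex and 1-Lipschitz in its first argument, and $\|\mathbf x\|\le G$. We take $G_0=G$, so $\rho_0=\rho$.

### 5.1 The Attainable Rates

The following bounds set the benchmark. Part (a) is an application of the localization argument of [23], and we include the short proof.

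**Theorem 4.** *Suppose $\|\mathbf w_*\|_0\le k$ and $\delta\le1/e$. Each statement below holds with probability at least $1-\delta$.*

*(a) A minimizer of the empirical objective $\hat\phi$ among $k$-sparse vectors has error at most $12G^2(2+\log(1/\delta))/(\lambda T)$.*

*(b) For $T\ge\log(1/\delta)$, a polynomial-time method returns a $k$-sparse vector with error $\mathcal O\big((G^2/\lambda)\sqrt{\log(1/\delta)/T}\big)$.*

**Proof of Theorem 4.** Let $D=G(2+\sqrt{2\log(1/\delta)})/\sqrt T$ and $r=3D/\lambda$. Consider

$$\sup_{\|\mathbf w-\mathbf w_*\|\le r}\big[(\phi-\hat\phi)(\mathbf w)-(\phi-\hat\phi)(\mathbf w_*)\big].$$

Symmetrization and contraction bound its mean by $2Gr/\sqrt T$. Replacing one example changes it by at most $2Gr/T$. By McDiarmid's inequality, it is at most $rD$ with probability at least $1-\delta$.

On this event, the convex set $\{\hat\phi\le\hat\phi(\mathbf w_*)\}$ has no point at distance $r$ from $\mathbf w_*$, because such a point would give $\lambda r^2/2\le rD$. So the set lies inside the ball, and all its points have error at most $rD=3D^2/\lambda$. The estimator in (a) belongs to this set.

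For (b), let $\bar{\mathbf w}$ be the output in Theorem 2(b), with error $\epsilon$. Keep its $k$ largest entries. This does not increase $\Psi$, and it moves the point by at most $\|\bar{\mathbf w}-\mathbf w_*\|\le\sqrt{2\epsilon/\lambda}$. The resulting error is at most $\epsilon+G\sqrt{2\epsilon/\lambda}$. □

### 5.2 The Computational Barrier

The exponent in Theorem 4(b) cannot be improved in polynomial time until the budget is almost $\rho$.

**Theorem 5.** *Let $\ell(s,y)$ be $(1-ys)_+$ or $|y-s|$. Fix $c\in(0,1/2]$ and $C>0$. Unless NP = RP, no randomized polynomial-time algorithm has the following property. Given rational $\beta,\lambda,G^2$ with $\rho\ge4$, and $T$ examples from any distribution on rational data with $\|\mathbf x\|\le G$ and $\|\mathbf w_*\|_0\le c\rho$, it returns with probability at least $2/3$ a vector satisfying*

$$\|\hat{\mathbf w}\|_0\le\rho-\rho^c,\qquad\phi(\hat{\mathbf w})-\phi(\mathbf w_*)\le\frac{C\,d^{1/c}\,G^2}{\lambda\,T^{1/2+c}}.\tag{7}$$

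We reduce from Label Cover. An instance is a bipartite graph, a label set, and a possibly partial map $\pi_e$ on labels for each edge $e=(i,i')$. A labeling satisfies $e$ if $\pi_e$ sends the label of $i$ to the label of $i'$. The value of the instance is the largest fraction of edges that a labeling satisfies.

**Lemma 4** (Dinur and Steurer [24]). *For every constant $\alpha>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-\alpha}$ on instances of size $n$ with at most $n$ labels.*

Here $n$ bounds the numbers of vertices and edges. Let $\mu(i)$ be the probability that $i$ is a random endpoint of a random edge. For a set $J$ of vertex–label pairs, put $\mu(J)=\sum_{(i,a)\in J}\mu(i)$. Call $J$ *consistent* if, for each edge $e=(i,i')$, it contains both $(i,a)$ and $(i',\pi_e(a))$ for some $a$.

**Lemma 5.** *If $J$ is consistent, the instance has value at least $\mu(J)^{-2}$.*

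**Proof.** Give each vertex $i$ a uniformly random label from its list $J_i$. An edge $(i,i')$ is satisfied with probability at least

$$\frac1{|J_i||J_{i'}|}\ge\Big(\frac{|J_i|+|J_{i'}|}2\Big)^{-2}.$$

The quantity in parentheses has mean $\mu(J)$ over the edges. Apply Jensen's inequality. □

**Proof of Theorem 5.** Suppose such an algorithm exists. Decreasing $c$ weakens its guarantee, so assume $1/c$ is an integer. Take an instance from Lemma 4 with $\alpha=5$ and $n$ large, and let $m\le n^2$ be the number of vertex–label pairs.

Our reduction accepts only if it finds a consistent $J$ with $\mu(J)\le\log^2n$. By Lemma 5, it never accepts an instance of small value. It remains to find such a $J$ with probability at least $1/2$ when the value is $1$. Fix a satisfying labeling $J^\circ$ for the analysis, and note that $\mu(J^\circ)=1$.

*Step 1: Random tests.* Let $N=n^{3/c}\ge n^6$. Draw independent sets $I_1,\dots,I_N$, each containing each pair $(i,a)$ independently with probability $c\mu(i)/3$. With probability $1-o(1)$:

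1. At most $2cN/3$ of the sets meet $J^\circ$.
2. Every $J$ with $\mu(J)>\log^2n$ is disjoint from fewer than $m$ of the sets.

The first claim follows from Hoeffding's inequality, since each set meets $J^\circ$ with probability at most $c/3$. For the second, a set misses $J$ with probability at most $\exp(-c\mu(J)/3)$. A union bound gives failure probability at most

$$2^m\big(N\exp(-\tfrac c3\log^2n)\big)^m=o(1).$$

Fix sets with both properties.

*Step 2: A linear system.* Introduce a variable $v_{i,a}$ for each pair and a variable $v_l$ for each test. Impose the equations

$$\sum_av_{i,a}=1,\qquad\sum_{a:\,\pi_e(a)=a'}v_{i,a}=v_{i',a'},\qquad v_l=\sum_{(i,a)\in I_l}v_{i,a},$$

for all vertices $i$, edges $e=(i,i')$, labels $a'$ and tests $l$. Also impose $v_{i,a}=0$ whenever $\pi_e(a)$ is undefined for an edge $e=(i,i')$.

Write the system as $\langle\mathbf q_j,\mathbf v\rangle=h_j$ for $j\le Q$. We have $Q\le N+3n^2\le2N$, $h_j\in\{0,1\}$ and $\|\mathbf q_j\|^2\le m+1$. The labeling $J^\circ$ gives a solution $\mathbf v^\circ$ with entries in $[0,n]$ and at most $n+2cN/3$ nonzero entries.

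*Step 3: The learning problem.* Set

$$d=1+m+N,\qquad\beta=\lambda=\tfrac14,\qquad G^2=\tfrac{d+4}{16},$$

so that $\rho=d+4$. Also set

$$p=\frac1{100d},\qquad T=d^{\,2(7+1/c)/c},\qquad r=\frac1{d^3\sqrt T}.$$

These numbers are rational, and $T$ is polynomial in $n$. Write $\mathbf w=(w_0,\mathbf w')$, and let $\mathbf w^\circ=(1,r\mathbf v^\circ)$.

Every example has $y=1$. Both losses then take the form

$$\ell(s)=\vartheta|1-s|+(1-\vartheta)(1-s),$$

with $\vartheta=1/2$ for the hinge loss and $\vartheta=1$ for the absolute loss. The distribution $\mathcal P$ draws two kinds of feature vector.

- With probability $p$, choose $j\le Q$ and a sign uniformly, and take $\mathbf x=(1\mp rh_j,\ \pm\mathbf q_j)$.
- Otherwise, take
$$\mathbf x=\frac1{1-p}\Big(\tfrac12-p(1-\vartheta),\ \ \tfrac14\mathbf 1+p\boldsymbol\zeta\Big),$$
where $\boldsymbol\zeta$ has independent $\pm1$ entries and mean $r\mathbf v^\circ/(4p)$. Each entry of this mean is at most $25dnr<1$.

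The first kind has $\|\mathbf x\|^2\le m+5\le G^2$. The second has

$$\|\mathbf x\|^2\le\frac{d+3}{16}\Big(\frac{1+4p}{1-p}\Big)^2\le\frac{(d+3)(1+11p)}{16}\le G^2 .$$

Put $t_j=\langle\mathbf q_j,\mathbf w'\rangle-rh_jw_0$. Averaged over its sign, an example of the first kind has loss

$$\vartheta\max(|1-w_0|,|t_j|)+(1-\vartheta)(1-w_0).$$

For the second kind we use $\ell(s)\ge1-s$. This is an equality at $\mathbf w^\circ$, because $\langle\mathbf x,\mathbf w^\circ\rangle\le(1/2+dnr)/(1-p)\le1$.

The linear terms from both kinds sum to $-\frac14\langle\mathbf 1+\mathbf w^\circ,\mathbf w\rangle$. Adding $\Psi$ and completing the square gives, for all $\mathbf w$,

$$\phi(\mathbf w)-\phi(\mathbf w^\circ)\ge\frac{p\vartheta}Q\sum_j\max(|1-w_0|,|t_j|)+\frac12\sum_i(-w_i)_++\frac18\|\mathbf w-\mathbf w^\circ\|^2.\tag{8}$$

Thus $\mathbf w_*=\mathbf w^\circ$. Moreover $\|\mathbf w_*\|_0\le1+n+2cN/3\le c\rho$, so $\mathcal P$ satisfies the promise.

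*Step 4: Simulating the examples.* The reduction does not know $\mathbf v^\circ$. It samples instead from $\mathcal P_0$, defined like $\mathcal P$ but with uniform $\boldsymbol\zeta$. A sign with mean $u$ has Kullback–Leibler divergence at most $u^2$ from a uniform sign. Hence

$$\mathrm{KL}(\mathcal P^T\,\|\,\mathcal P_0^T)\le Td(25dnr)^2=625n^2/d^3=o(1).$$

By Pinsker's inequality, the algorithm run on these samples satisfies (7), *for the objective defined by $\mathcal P$*, with probability at least $2/3-o(1)$. All rational probabilities can be simulated with fair bits at a further cost of $o(1)$.

*Step 5: Decoding.* Suppose (7) holds, and let $\xi=1/(16n^3)$. For large $n$ we have $C\le d$ and $G^2/\lambda\le d$. By the choice of $T$, the error is at most

$$d^{\,2+1/c}\,T^{-1/2-c}\le d^{-6}T^{-1/2}=\frac r{d^3}\le\frac{pr\xi}{4Q}.$$

The last inequality uses $Q\le2d$ and $d\ge n^6$. Also

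$$|\langle\mathbf q_j,\mathbf w'\rangle-rh_j|\le2\max(|1-w_0|,|t_j|).$$

So (8) implies that $\mathbf v=\hat{\mathbf w}'/r$ satisfies every equation within $\xi$, and that all its entries are at least $-\xi$. The reduction examines

$$J=\{(i,a):v_{i,a}\ge1/(4n)\}.$$

For an edge $e=(i,i')$, some label $a$ has $v_{i,a}\ge1/(2n)>\xi$. Then $\pi_e(a)$ is defined, and

$$v_{i',\pi_e(a)}\ge\frac1{2n}-n\xi\ge\frac1{4n}.$$

Hence $J$ is consistent.

If $I_l$ meets $J$, then $v_l\ge1/(4n)-m\xi>0$. By (7), $\hat{\mathbf w}$ has at least $\rho^c-4\ge n^3-4\ge2m+1$ zero entries. At least $m$ of them are test coordinates, so $J$ is disjoint from at least $m$ tests. Step 1 now gives $\mu(J)\le\log^2n$.

The reduction therefore accepts with probability at least $2/3-o(1)$, and NP = RP. □

By Theorem 4(a), exhaustive search meets (7) for a suitable constant $C$. The obstruction is thus purely computational. It is a worst-case statement, in which the dimension grows as a small power of $T$. Table 1 collects the results.

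**TABLE 1. Rates for a $k$-sparse output (vectors, $\lambda>0$, constant confidence)**

| Budget | Error, in units of $G^2/\lambda$ | Resources |
|---|---|---|
| $k=\lceil\rho\rceil-1$ | $\mathcal O(1/T)$ | one pass, memory $\mathcal O(k)$ |
| $k=\lceil\rho_0\rceil-1$ | $\mathcal O(1/T)$ | one pass, memory $\mathcal O(k\log d)$ |
| $\lVert\mathbf w_*\rVert_0\le k\le\rho_0-\rho_0^c$, hinge or absolute loss | $\mathcal O(1/T)$ | exhaustive search |
| same as above | $\mathcal O(1/\sqrt T)$, exponent optimal unless NP = RP | polynomial time |

## 6 Conclusion

Sparse online-to-batch conversion does not require smoothness. With $\lceil G^2/\beta^2\rceil-1$ nonzero entries, or that rank, both the output and the learner's state can be sparse at no cost in regret or convergence rate. With slightly fewer nonzero entries, the best polynomial-time rate for the hinge and absolute losses falls from $1/T$ to $1/\sqrt T$ unless NP = RP, even when the optimum is much sparser than the budget.

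Two questions remain. One is whether the memory bound of Theorem 3 can be reached in time linear in the input. The other is whether lossless compression exists for overlapping group penalties.
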